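# Doppler-Spectrum Limits on Rényi Privacy Amplification in Client-Driven Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In client-driven over-the-air federated learning, a client sends its gradient only when its channel gain exceeds a threshold, an event of probability $p$. The existing Rényi differential privacy (RDP) bound takes credit for this hidden participation, assuming independent fading. We determine how far the credit extends to stationary Rayleigh fading. For Gaussian aggregate noise of fixed variance, with adjacency defined by zeroing one client's gradients, the answer depends on the peak $\lambda$ of the Doppler spectrum. The bound holds with $p^{1/\lambda}$ in place of $p$, and for no spectrum can this exponent be increased. The long-run RDP cost equals that of a client that always transmits if and only if the spectrum has no bounded density. Clarke–Jakes fading is such a case at every Doppler frequency: over $\tau$ iterations, a fixed threshold saves only $\Theta(\sqrt\tau\log\tau)$. A causal filter at the client recovers the full $p^2$ gain at high noise, while keeping nearly all good iterations, whenever the spectrum is absolutely continuous. Otherwise no participation rule does so. We also give a lower bound for fading-dependent noise. The results concern RDP and do not exclude amplification in $(\epsilon,\delta)$-privacy at fixed $\delta$.**

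## I. Introduction

Over-the-air federated learning (OTA-FL) lets a wireless channel add the gradients of many clients. The same superposition adds their artificial noise to the receiver noise, so that each client is protected by the total [2], [3]. The accumulated privacy loss is commonly measured by Rényi differential privacy (RDP) [4].

A second source of privacy is the server's uncertainty about who transmitted. If a client participates independently with probability $p$ in each iteration, its RDP cost at high noise falls by a factor of about $p^2$ [5], [6]. The authors of [7] and [8] brought this amplification to wireless aggregation. More recently, Kim, Seo and Choi [1] proposed client-driven power balancing (CDPB), in which fading does the sampling. A client sends its gradient when its gain exceeds a threshold, and the server receives no channel feedback. A client below the threshold sends noise (CDPB-n), stays idle (CDPB-i), or flips a coin between the two (CDPB-mixed). Theorem 1 of [1] gives the order-$\alpha$ guarantee

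$$\epsilon=\frac{\tau\log 2}{\alpha-1}+\frac{\tau\alpha}{\alpha-1}\log\left(1+p\,e^{(\alpha-1)\beta/2}\right)\tag{1}$$

over $\tau$ iterations, where $\beta$ is the squared sensitivity divided by the noise variance.

This guarantee assumes fading that is independent over time, whereas the standard model of a mobile channel is correlated [9]. One might expect correlation to be harmless once iterations are more than a coherence time apart. We show that this is false for RDP. A narrow band holding a disproportionate share of the Doppler spectrum can produce a tone that keeps the client above the threshold for almost the whole run. Under Clarke–Jakes fading, the probability of this event decays subexponentially in $\tau$, while RDP gives it exponential weight.

Amplification under dependent participation has been studied for designed sampling schemes, including random allocation, balanced partitioning and minimum-separation sampling [11]–[13]. Those analyses rely on the combinatorial structure of the sampler. The closest probabilistic work concerns the chance that a real stationary Gaussian process stays positive [14]–[16], where a spectral singularity at the origin leads to exponents such as $\sqrt\tau\log\tau$. We borrow mean shifts and spectral splitting from that literature, and we use the Gaussian inequalities of [17]–[19]. To our knowledge, the dependence of privacy amplification on the Doppler spectrum has not been determined before.

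**Contributions.** Except in the third item, the aggregate noise has fixed variance.

- We prove (1) for stationary Rayleigh fading with $p^{1/\lambda}$ in place of $p$, where $\lambda$ is the spectral peak. A lower bound shows that the exponent is optimal for every spectrum.
- We show that amplification vanishes in the long run exactly when $\lambda=\infty$. We find the exact order of the remaining saving unless the spectrum is purely singular.
- For $\lambda=\infty$, we prove a lower bound with no factor of $p$ for the fading-dependent noise of all three CDPB strategies, provided that at least one client participates on average.
- We construct a causal rule that keeps nearly all good iterations and restores the $p^2$ gain at high noise. Such a rule exists if and only if the spectrum is absolutely continuous.

**Organization.** Section II gives the model and two known inequalities. Section III bounds the RDP of threshold participation, and Section IV presents the filtered rule. Section V evaluates an example, and Section VI concludes. Proofs are in the appendices.

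## II. Preliminaries

### A. OTA-FL with Client-Driven Participation

Fix one client, with channel coefficient $c_t\sim\mathcal{CN}(0,1)$ and gain $h_t=|c_t|^2$ in iteration $t$. For $h_{th}>0$, the *threshold rule* is

$$b_t=\mathbb 1\{h_t\ge h_{th}\},\qquad p=\Pr(b_t=1)=e^{-h_{th}}.$$

After channel inversion and rescaling, the server observes

$$y_t=b_tg_t+o_t+q_t\in\mathbb R^d,\qquad t=1,\dots,\tau.\tag{2}$$

Here $g_t$ is the client's gradient, with $\|g_t\|\le W$, and $o_t$ is the sum of the other transmitted gradients. Both may depend on $y_1,\dots,y_{t-1}$. They may also depend on auxiliary randomness, such as mini-batches and the other clients' channels, that is independent of this client's channel, its participation and the noise.

The $q_t$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors, independent of the channel, and we set $\beta=W^2/\sigma^2$. The variance is thus a given constant, as in the proof of (1). Section III-C removes this idealization for the lower bound.

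### B. Time-Correlated Rayleigh Fading

The sequence $(c_t)_{t\in\mathbb Z}$ is a stationary circular complex Gaussian process with

$$\mathbf E[c_t\bar c_s]=\int e^{2\pi jf(t-s)}\,d\mu(f).$$

The *Doppler spectrum* $\mu$ is a probability measure on $\mathbb R/\mathbb Z$. Write $\mu=S(f)\,df+\mu_s$, with $\mu_s$ singular. The *spectral peak* is $\lambda=\operatorname{ess\,sup}S$ if $\mu_s=0$, and $\lambda=\infty$ otherwise.

Independent fading has $\lambda=1$. Gauss–Markov fading with correlation $r^{|t|}$, $0\le r<1$, has $\lambda=(1+r)/(1-r)$. Clarke–Jakes fading with normalized Doppler frequency $\nu>0$ has correlation $J_0(2\pi\nu t)$. Its spectrum is the density $1/(\pi\sqrt{\nu^2-f^2})$ on $(-\nu,\nu)$, folded modulo one, so $\lambda=\infty$.

For a finite run, let $\lambda_\tau$ be the largest eigenvalue of the covariance matrix $\Sigma$ of $(c_1,\dots,c_\tau)$. Let $\Lambda_\tau=2\tau\max_I\mu(I)$, where $I$ ranges over closed arcs of length $1/(2\tau)$.

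**Lemma 1.** *We have $\Lambda_\tau/4\le\lambda_\tau\le3\Lambda_\tau$, $\lambda_\tau\le\lambda$ and $\lambda_\tau\to\lambda$. For Clarke–Jakes fading with fixed $\nu$, $\lambda_\tau=\Theta(\sqrt\tau)$.*

*Proof:* These facts are classical in substance. See Appendix A. ∎

### C. Rényi Differential Privacy and Gaussian Inequalities

For $\alpha>1$, let $D_\alpha(\mathsf P\|\mathsf Q)=\frac1{\alpha-1}\log\mathbf E_{\mathsf Q}(d\mathsf P/d\mathsf Q)^\alpha$. We write $D_1$ for relative entropy.

**Definition 1.** *(RDP Cost)* Two runs of (2) are adjacent if one is obtained from the other by replacing the client's gradients with zero. The cost $\epsilon_\tau=\epsilon_\tau(\alpha,\beta)$ is the supremum of $D_\alpha$ between the laws of $(y_1,\dots,y_\tau)$ in adjacent runs, in either order.

A client that always transmits has cost $\alpha\beta\tau/2$ [4]. We use two known results.

**Remark 1.** *(Gaussian Hölder Inequality [18, Theorem 1(i)]; see also [17])* Let $X_1,\dots,X_\tau$ be jointly circular complex Gaussian vectors, each with covariance $vI$. If their joint covariance is at most $rvI$, then for nonnegative measurable $f_t$,

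$$\mathbf E\prod_tf_t(X_t)\le\prod_t\big(\mathbf Ef_t(X_t)^r\big)^{1/r}.$$

This is the cited theorem applied to real and imaginary parts.

**Remark 2.** *(Gaussian Convexity [19, Theorem 1])* Let $\xi$ be a standard real Gaussian vector and let $F$ be convex and Lipschitz. Then $\Phi(r)=r^{-1}\log\mathbf Ee^{rF(\xi)}$, with $\Phi(0)=\mathbf EF(\xi)$, is convex on $\mathbb R$.

## III. Threshold Participation under Time-Correlated Fading

We begin with two lemmas that hold for any random pattern $b\in\{0,1\}^\tau$ chosen independently of the data and the noise. Let $\xi\sim\mathcal N(0,I_\tau)$ be independent of $b$. Let $\mathsf P$ be the law of $\sqrt\beta\,b+\xi$, let $\mathsf Q$ be the law of $\xi$, and put $N=\sum_tb_t$.

**Lemma 2.** *We have $\epsilon_\tau=D_\alpha(\mathsf P\|\mathsf Q)$. The ratio $\epsilon_\tau/\alpha$ is nondecreasing in $\alpha$ and is at least $D_1(\mathsf P\|\mathsf Q)$. If adjacency instead allows any replacement of the client's data, the cost lies between $\epsilon_\tau(\alpha,\beta)$ and $2\epsilon_\tau(\alpha,2\beta)$.*

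**Lemma 3.** *We have*

$$\epsilon_\tau\le\frac{\alpha}{\alpha-1}\log\mathbf Ee^{(\alpha-1)\beta N/2}\le\frac{\alpha\beta\tau}2.\tag{3}$$

*Suppose another law for $b$ has relative entropy at most $R$ with respect to the true law, and gives $N$ a mean of at least $x\tau\ge0$. Then*

$$\epsilon_\tau\ge\frac{\alpha\beta x^2\tau}{2}-\frac{\alpha R}{\alpha-1}.\tag{4}$$

*Proof:* Both lemmas are proved in Appendix B. ∎

Reductions to Gaussian mixtures are standard [10]. The comparison of the two orders of the divergence, which is part of Lemma 2, was proved for independent sampling in [6].

### A. Upper Bounds on the RDP Cost

**Theorem 1.** *Suppose $b_t\le\mathbb 1\{h_t\ge h_{th}\}$ for all $t$, and let $\lambda_\tau\le\bar\lambda<\infty$. For all $\alpha>1$,*

$$\epsilon_\tau\le\frac{\alpha\tau}{(\alpha-1)\bar\lambda}\log\left(1-p+pe^{(\alpha-1)\beta\bar\lambda/2}\right)\le\frac{\alpha\tau}{\alpha-1}\log\left(1+p^{1/\bar\lambda}e^{(\alpha-1)\beta/2}\right),\tag{5}$$

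$$\epsilon_\tau\le\frac{\alpha\beta p^2\tau}{2}\,e^{2\alpha\beta\bar\lambda}.\tag{6}$$

*For integer $\alpha\geq 2$ and $J\sim\mathrm{Bin}(\alpha,p)$,*

$$\epsilon_\tau\le\frac{\tau}{(\alpha-1)\bar\lambda}\log\mathbf E\,e^{\beta\bar\lambda\binom J2}.\tag{7}$$

*Proof:* See Appendix C. ∎

The proof does not use stationarity. Under the threshold rule, (7) is an equality when the run consists of independent constant-channel blocks of length $\bar\lambda$. At integer orders, therefore, a Rayleigh channel is never worse than block fading whose block length is at least its spectral peak. The case $\bar\lambda=1$ is the exact formula of [6].

### B. Matching Lower Bounds

**Theorem 2.** *Under the threshold rule, for every spectrum, $\alpha>1$ and $s\ge0$,*

$$\frac{\epsilon_\tau}{\tau}\ge\frac{\alpha\beta}{2}\Big(1-\tfrac12e^{-s^2}\Big)^2-\frac{4\alpha(\sqrt{h_{th}}+s)^2}{(\alpha-1)\Lambda_\tau},\tag{8}$$

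$$\liminf_{\tau\to\infty}\frac{\epsilon_\tau}{\tau}\ge\frac{\alpha\beta}{2}\Big(1-\tfrac12e^{-s^2}\Big)^2-\frac{\alpha(\sqrt{h_{th}}+s)^2}{(\alpha-1)\lambda}.\tag{9}$$

**Corollary 1.** *Consider the threshold rule with a fixed spectrum and fixed $\alpha>1$.*

1. *For fixed $\beta>0$ and $0<p<1$, $\epsilon_\tau/\tau\to\alpha\beta/2$ if and only if $\lambda=\infty$.*
2. *Let $\beta=\kappa\log(1/p)$ with $\kappa>0$ fixed. As $p\to0$, both $\liminf_\tau\epsilon_\tau/\tau$ and $\limsup_\tau\epsilon_\tau/\tau$ equal*

$$\alpha\log(1/p)\left(\Big[\frac\kappa2-\frac1{(\alpha-1)\lambda}\Big]_++o(1)\right).$$

**Corollary 2.** *Let $\alpha\ge2$, $p\le1/e$ and $\bar\epsilon>0$. Let $\sigma_*^2$ be the infimum of the noise variances for which the threshold rule has $\epsilon_\tau\le\bar\epsilon$. For absolute constants $C_1,C_2>0$,*

$$C_1\min\Big\{\frac\tau{\bar\epsilon},\ \frac{p^2\tau}{\bar\epsilon}+\frac{\lambda_\tau}{\log(1/p)}\Big\}\le\frac{\sigma_*^2}{\alpha W^2}\le C_2\min\Big\{\frac\tau{\bar\epsilon},\ \frac{p^2\tau}{\bar\epsilon}+\lambda_\tau\Big\}.$$

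*Proof:* The theorem and both corollaries are proved in Appendix D. ∎

Corollary 1 marks the limit of any extension of (1). Taking $\kappa$ large shows that the exponent $1/\lambda$ of $p$ cannot be increased for any spectrum, even if a constant per iteration is added to the bound.

Corollary 2 gives the price in noise. For a fixed budget and $p=\tau^{-1/2}$, independent fading needs only bounded variance. Clarke–Jakes fading needs variance of order at least $\sqrt\tau/\log\tau$.

When $\lambda=\infty$, the saving from the threshold is sublinear in $\tau$. The next theorem gives its order.

**Theorem 3.** *Suppose $\lambda=\infty$ and $\mu$ is not purely singular. For fixed $\alpha>1$, $\beta>0$ and $0<p<1$, the threshold rule has*

$$\epsilon_\tau=\frac{\alpha\beta\tau}{2}-\Theta\Big(\frac{\tau\log\lambda_\tau}{\lambda_\tau}\Big).$$

*For Clarke–Jakes fading with any fixed $\nu>0$, the saving is $\Theta(\sqrt\tau\log\tau)$.*

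*Proof:* See Appendix E. ∎

These lower bounds come from rare channel realizations. They apply to the true RDP cost, so no RDP accountant can avoid them. They do not exclude amplification in $(\epsilon,\delta)$-privacy when $\delta$ is much larger than the probability of those realizations.

### C. Lower Bound for CDPB-n, CDPB-i and CDPB-mixed

We now let the noise depend on the fading as it does in the transmission rules of [1]. There are $K$ clients with independent, identically distributed channel processes. Given the channels and coin flips, the $q_t$ are independent $\mathcal N(0,V_tI_d)$ vectors, with

$$V_t=\sigma_0^2+v_0\sum_{k=1}^K\varphi_{k,t},\qquad v_0=\frac{W^2}{d\,h_{th}},\qquad\sigma_0>0.$$

Here $\varphi_{k,t}=h_{k,t}-h_{th}$ for a client above the threshold. Below it, $\varphi_{k,t}=h_{k,t}$ for a noisy client and $\varphi_{k,t}=0$ for an idle one. Independent coins of any fixed bias choose between noisy and idle. Put $\bar\sigma^2=\mathbf EV_t$.

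**Theorem 4.** *In this model, if $\lambda=\infty$ and $Kp\ge1$, then for every $\alpha>1$,*

$$\liminf_{\tau\to\infty}\frac{\epsilon_\tau}\tau\ge\frac1{600}\min\Big\{1,\frac{W^2}{\bar\sigma^2}\Big\}.$$

*Proof:* See Appendix F. ∎

The bound depends on the threshold and the coin bias only through the mean noise level. Thus no mixture of the noisy and idle strategies restores a factor that vanishes with $p$.

## IV. Filtered Participation for Over-the-Air Federated Learning

We return to fixed noise variance and ask whether a different participation rule can do better.

**Definition 2.** *(Efficient Rule)* A rule selects $b$ from the client's channel sequence and private coins. It is $\eta$-efficient if $b_t\le\mathbb 1\{h_t\ge h_{th}\}$ and $\Pr(b_t=1)\ge(1-\eta)p$ for all $t$.

Such a rule never inverts a poor channel, and it gives up at most a fraction $\eta$ of the good iterations on average. By (4) with $R=0$, it has

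$$\epsilon_\tau\ge(1-\eta)^2\,\frac{\alpha\beta p^2\tau}{2}.\tag{10}$$

In our construction, the client passes its channel coefficients through a causal linear filter that removes the spectral peaks. It scales the output $u_t$ to unit variance and sets

$$b_t=\mathbb 1\{|c_t|^2\ge h_{th}\ \text{and}\ |u_t|^2\ge h_{th}\}.\tag{11}$$

This requires knowledge of the spectrum, but no feedback to the server.

**Theorem 5.** *Fix $0<p<1$.*

1. *Suppose $\mu_s=0$. For every $\eta\in(0,1)$, there are a causal filter and a finite $\bar\lambda$ such that (11) is $\eta$-efficient and satisfies (5) and (6) for all $\tau,\alpha,\beta$. In general the filter uses the entire past of the channel. For Clarke–Jakes fading, finitely many taps suffice.*
2. *Suppose $\mu_s\ne0$. There is $p_2>p^2$, depending only on $\mu$ and $p$, such that every $\eta$-efficient rule, causal or not, satisfies*
$$\liminf_{\tau\to\infty}\frac{\epsilon_\tau}{\tau}\ge\frac{\alpha\beta}{2}(p_2-2\eta p)$$
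*for all $\alpha>1$ and $\beta>0$. If $\mu$ is purely singular, one can take $p_2=p$.*

*Proof:* See Appendix G. ∎

By (6) and (10), the filtered rule is within a factor $e^{2\alpha\beta\bar\lambda}/(1-\eta)^2$ of the best $\eta$-efficient rule, uniformly in $\tau$. Choosing $\eta$ small and then $\beta$ small therefore recovers the cost of independent fading. Part 2 shows that a singular component, such as a spectral line, makes this impossible.

## V. Numerical Example

The following values come from the formulas above and involve no simulation. Take $\tau=10^4$, $p=0.01$, $\sigma=W$ and $\alpha=4$. For Clarke–Jakes fading take $\nu=0.38$, so that consecutive coefficients have correlation below $0.01$. Appendix A gives $\Lambda_\tau\ge(2/\pi)\sqrt{\tau/\nu}>103$.

| Setting | RDP cost |
|---|---|
| Independent fading, exact value from (7) | $3.63$ |
| Formula (1), with the squared sensitivity $2W^2$ used in [1] | $4751$ |
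| Clarke–Jakes fading, from (8) with $s=1$ | more than $8000$ |
| Client that always transmits | $20000$ |

Although consecutive coefficients are almost uncorrelated, the cost is over two thousand times that of independent fading. It also exceeds (1), so the independence assumption in [1] cannot be dropped.

## VI. Conclusion

For stationary Rayleigh fading and fixed noise variance, the Doppler spectrum divides RDP amplification into three cases. With a bounded density, the threshold rule amplifies privacy, and $p^{1/\lambda}$ is the sharp replacement for $p$ in (1). With an unbounded density, the threshold rule gives no long-run gain, but a causal filter restores the gain at high noise. With a singular component, no rule that keeps nearly all good iterations matches independent fading. Upper bounds for fading-dependent noise, and the corresponding picture for $(\epsilon,\delta)$-privacy, remain open.

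## Appendix A: Proof of Lemma 1

Put $t_0=(\tau+1)/2$. For a unit vector $w$, let $T(f)=\sum_t\bar w_te^{2\pi jf(t-t_0)}$. Then $w^*\Sigma w=\int|T|^2d\mu$. By Parseval's identity, $\|T\|_2=1$ and $\|T'\|_2\le\pi\tau$. In particular, $\lambda_\tau\le\lambda$.

We follow Gallagher's proof of the large sieve [20]. If $I_f$ is the arc of length $1/(2\tau)$ centered at $f$, then

$$|T(f)|^2\le\int_{I_f}\big(2\tau|T|^2+|T||T'|\big).$$

Integrating against $\mu$ and using Fubini and Cauchy–Schwarz gives $w^*\Sigma w\le\frac{\Lambda_\tau}{2\tau}(2\tau+\pi\tau)\le3\Lambda_\tau$.

Let $e_f=(e^{2\pi jft})_{t=1}^\tau$ and $F_\tau(f)=e_f^*\Sigma e_f/\tau\le\lambda_\tau$. Let $I$ be an arc attaining $\Lambda_\tau$, viewed as a real interval with center $f_0$. Then

$$|2\pi(f-f_0)(t-t_0)|\le\pi/4\qquad(f\in I,\ 1\le t\le\tau).\tag{12}$$

Hence $F_\tau(f_0)\ge\tau\mu(I)/2=\Lambda_\tau/4$.

The $F_\tau$ are the Fejér means of $\mu$, so $F_\tau\,df\to\mu$ weakly. If $\max F_\tau\le C$ along a subsequence, then $\mu$ has a density bounded by $C$. Therefore

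$$\max_fF_\tau(f)\to\lambda,\tag{13}$$

and also $\lambda_\tau\to\lambda$.

For Clarke–Jakes fading and $\ell\le\nu$, the interval $[\nu-\ell,\nu]$ has mass $\arccos(1-\ell/\nu)/\pi\ge\sqrt{2\ell/\nu}/\pi$ before folding. Thus $\Lambda_\tau\ge(2/\pi)\sqrt{\tau/\nu}$ when $2\tau\nu\ge1$. With $\|\cdot\|$ denoting distance to the nearest integer, the folded density satisfies

$$S(f)\le C_\nu\big(\|f-\nu\|^{-1/2}+\|f+\nu\|^{-1/2}\big).\tag{14}$$

This gives $\Lambda_\tau=O(\sqrt\tau)$.

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Given $Y\in\mathbb R^\tau$, draw the auxiliary randomness and generate successively

$$y_t=\frac{g_tY_t}{\sqrt\beta}+o_t+\mathcal N\Big(0,\ \sigma^2I-\frac{g_tg_t^{\mathsf T}}\beta\Big).$$

The covariance is positive semidefinite because $\|g_t\|\le W$. This procedure produces (2) when $Y\sim\mathsf P$, and the adjacent run when $Y\sim\mathsf Q$. By data processing,

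$$\epsilon_\tau\le\max\{D_\alpha(\mathsf P\|\mathsf Q),D_\alpha(\mathsf Q\|\mathsf P)\}.$$

A constant gradient of norm $W$, with $o_t=0$, gives equality.

The likelihood ratio is $L=\mathbf E_bL_b$, where $L_b(z)=\exp(\sqrt\beta\langle b,z\rangle-\beta N/2)$. The function $\log L$ is convex and Lipschitz. By Remark 2, $\Phi(r)=r^{-1}\log\mathbf E_{\mathsf Q}L^r$ is convex, and $\Phi(1)=0$. Hence the slope $\Psi(r)=\Phi(r)/(r-1)$ is nondecreasing on $\mathbb R\setminus\{1\}$. Substitution gives

$$D_\alpha(\mathsf Q\|\mathsf P)=\alpha\Psi(1-\alpha)\le\alpha\Psi(\alpha)=D_\alpha(\mathsf P\|\mathsf Q).$$

This proves the formula for $\epsilon_\tau$ and the monotonicity. Letting $\alpha\downarrow1$ gives the comparison with $D_1$.

For replacement adjacency, let $G_t=[g_t,g_t']$ contain the two candidate gradients. For $Y_t\in\mathbb R^2$, generate

$$y_t=\frac{G_tY_t}{\sqrt{2\beta}}+o_t+\mathcal N\Big(0,\ \sigma^2I-\frac{G_tG_t^{\mathsf T}}{2\beta}\Big).$$

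The two runs arise from $\mathsf P\otimes\mathsf Q$ and $\mathsf Q\otimes\mathsf P$, with $\mathsf P$ taken at parameter $2\beta$. Their divergence is therefore at most $2\epsilon_\tau(\alpha,2\beta)$. The choice $g_t'=0$ gives the lower bound.

*Lemma 3.* With norms taken under $\mathsf Q$, we have $\epsilon_\tau=\frac\alpha{\alpha-1}\log\|L\|_\alpha$ and $\|L_b\|_\alpha=e^{(\alpha-1)\beta N/2}$. Minkowski's inequality gives (3).

For any statistic $H$, Hölder's inequality gives

$$D_\alpha(\mathsf P\|\mathsf Q)\ge\frac\alpha{\alpha-1}\log\mathbf E_{\mathsf P}e^{(\alpha-1)H}-\log\mathbf E_{\mathsf Q}e^{\alpha H}.\tag{15}$$

With $H=x\sqrt\beta\sum_tY_t$, this becomes

$$\epsilon_\tau\ge\frac\alpha{\alpha-1}\log\mathbf Ee^{(\alpha-1)\beta xN}-\frac{\alpha\beta x^2\tau}2.$$

Write $\tilde{\mathbf E}$ for expectation under the other law. The entropy inequality $\log\mathbf Ee^X\ge\tilde{\mathbf E}X-R$ now yields (4).

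## Appendix C: Proof of Theorem 1

In (3), bound each $b_t$ by $\mathbb 1\{h_t\ge h_{th}\}$ and apply Remark 1 with $r=\bar\lambda$. This gives the first inequality in (5). The second follows from $(1+z)^{1/\bar\lambda}\le1+z^{1/\bar\lambda}$, which holds because $\bar\lambda\ge1$.

For an integer $n\ge2$, take $n$ independent copies of the channel and its participation pattern. Let $J_t$ count the copies that participate in iteration $t$. The usual moment expansion for Gaussian mixtures (cf. [6], [12]) is

$$\mathbf E_{\mathsf Q}L^n=\mathbf E\prod_te^{\beta\binom{J_t}2}.$$

Bound $J_t$ by the number of copies above the threshold. Then apply Remark 1, with $X_t$ the vector of the $n$ coefficients at time $t$. This proves (7).

Let $\psi(\gamma)=\log\mathbf Ee^{\gamma\binom J2}$, where $J$ is a sum of $n$ independent Bernoulli$(p)$ variables and $\gamma\ge0$. Under the law weighted by $e^{\gamma\binom J2}$, each variable equals one with conditional probability at most $pe^{\gamma(n-1)}$, given all the others. Hence $\psi'(\gamma)\le\binom n2p^2e^{2\gamma(n-1)}$. Integrating and substituting in (7) gives

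$$\frac{\epsilon_\tau(n,\beta)}n\le\frac{\beta p^2\tau}2e^{2(n-1)\beta\bar\lambda}.$$

Take $n=\lceil\alpha\rceil$ and use the monotonicity in Lemma 2 to obtain (6).

## Appendix D: Proofs of Theorem 2 and Its Corollaries

Let $\zeta$ be jointly circular Gaussian with the channel. Weighting the law by $\exp(2\operatorname{Re}\zeta-\mathbf E|\zeta|^2)$ preserves the covariance and shifts $c_t$ by $m_t=\mathbf E[c_t\bar\zeta]$. The relative entropy of this change is $R=\mathbf E|\zeta|^2$.

Put $A=\sqrt{h_{th}}+s$. Projecting onto the direction of $m$ and using the Gaussian tail bound gives

$$\Pr\big(|c_t+m|^2\ge h_{th}\big)\ge1-\tfrac12e^{-s^2}\qquad\text{whenever }|m|\ge A.\tag{16}$$

*Inequality (8).* Use the spectral representation $c_t=\int e^{2\pi jft}dZ(f)$. With $I$ as in (12), choose

$$\zeta=\frac{\sqrt2A}{\mu(I)}\int_Ie^{2\pi jft_0}dZ(f),\qquad\text{so that}\qquad m_t=\frac{\sqrt2A}{\mu(I)}\int_Ie^{2\pi jf(t-t_0)}d\mu(f).$$

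By (12), for $1\le t\le\tau$,

$$A\le|m_t|\le\sqrt2A,\qquad R=\frac{2A^2}{\mu(I)}=\frac{4A^2\tau}{\Lambda_\tau}.\tag{17}$$

Combining (4), (16) and (17) proves (8).

*Inequality (9).* If $\lambda=\infty$, use (8) and Lemma 1. Otherwise, let $f$ maximize $F_\tau$, write $F=F_\tau(f)$, and choose $\zeta=(A/F)\,e_f^*c$ with $c=(c_1,\dots,c_\tau)$. Then

$$m=\frac AF\Sigma e_f,\qquad R=\frac{A^2\tau}F,\qquad e_f^*m=A\tau,\qquad\|m\|^2\le\frac{A^2\tau\lambda}F,$$

where the last inequality uses $\Sigma^2\preceq\lambda\Sigma$. By (13),

$$\|m-Ae_f\|^2\le A^2\tau(\lambda/F-1)=o(\tau).$$

The probability in (16) is Lipschitz in $m$. Cauchy–Schwarz therefore gives $\tilde{\mathbf E}N\ge\tau(1-\frac12e^{-s^2})-o(\tau)$, and (4) proves (9).

*Corollary 1.* If $\lambda=\infty$, let $s\to\infty$ in (9) and compare with (3). If $\lambda<\infty$, the first bound in (5) with $\bar\lambda=\lambda$ is $\tau$ times a constant strictly below $\alpha\beta/2$. For part 2, the upper bound is (5), or (3) when $\lambda=\infty$. The lower bound follows from (9) with $s=h_{th}^{1/4}$, together with $\epsilon_\tau\ge0$.

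*Corollary 2.* By (3), $\beta\le2\bar\epsilon/(\alpha\tau)$ meets the budget. By (6), so does

$$\beta\le\min\Big\{\frac1{2\alpha\lambda_\tau},\ \frac{2\bar\epsilon}{e\alpha p^2\tau}\Big\}.$$

These two conditions give the upper bound.

Conversely, suppose $\epsilon_\tau\le\bar\epsilon$. Inequality (4) with $R=0$ gives $1/\beta\ge\alpha p^2\tau/(2\bar\epsilon)$. By (8) with $s=0$ and Lemma 1, $\epsilon_\tau\ge\alpha\beta\tau/16$ whenever $\beta\ge192h_{th}/((\alpha-1)\lambda_\tau)$. Hence also

$$\frac1\beta\ge\min\Big\{\frac{\alpha\tau}{16\bar\epsilon},\ \frac{(\alpha-1)\lambda_\tau}{192h_{th}}\Big\}.$$

Since $\alpha-1\ge\alpha/2$, these two necessary conditions give the lower bound.

## Appendix E: Proof of Theorem 3

Taking $s^2=\log\lambda_\tau$ in (8) shows that the saving is $O(\tau\log\lambda_\tau/\lambda_\tau)$.

For the other direction, put $\gamma=(\alpha-1)\beta/2$. By (3),

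$$\frac{\alpha\beta\tau}2-\epsilon_\tau\ge-\frac\alpha{\alpha-1}\log\mathbf Ee^{-\gamma(\tau-N)}.\tag{18}$$

The density $\frac12\min\{S,1\}$ has mass $a\in(0,\frac12]$. In law, $c=c'+c''$ for independent stationary circular Gaussian processes, where $c'$ has this spectral density. Their variances are $a$ and $1-a$. Their covariance matrices are at most $I$ and $\lambda_\tau I$, respectively. Remark 1 thus applies to $c'$ with $r=1/a$, and to $c''$ with $r=2\lambda_\tau$.

Bounding the Gaussian density from below on a disc gives

$$\Pr\big(|c_t'+z|^2<h_{th}\big)\ge\frac{h_{th}}ae^{-2h_{th}/a}e^{-2|z|^2/a}.$$

Condition on $c''$ and apply Remark 1 to $c'$. For a constant $C>0$ independent of $\tau$,

$$\mathbf E\big[e^{-\gamma(\tau-N)}\mid c''\big]\le\prod_t\Big(1-(1-e^{-\gamma/a})\Pr(b_t=0\mid c'')\Big)^a\le\prod_t\exp\big(-Ce^{-2|c_t''|^2/a}\big).$$

Applying Remark 1 to $c''$ now gives

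$$\mathbf Ee^{-\gamma(\tau-N)}\le\Big(\mathbf E\exp\big(-2C\lambda_\tau e^{-2|c_1''|^2/a}\big)\Big)^{\tau/(2\lambda_\tau)}.$$

Split the inner expectation according to whether $|c_1''|^2\le\frac a4\log\lambda_\tau$. It is at most $e^{-2C\sqrt{\lambda_\tau}}+\lambda_\tau^{-a/4}$, which is at most $\lambda_\tau^{-a/5}$ for large $\tau$. By (18), the saving is then at least $a\tau\log\lambda_\tau/(10\lambda_\tau)$. The Clarke–Jakes statement follows from Lemma 1.

## Appendix F: Proof of Theorem 4

Let the other clients have zero gradients. Compare the constant gradient $(W,0,\dots,0)$ with the zero gradient, and let $Y_t$ be the sign of the first coordinate of $y_t$. In the zero-gradient run, the $Y_t$ are independent fair signs, whatever the variances are.

In the other run, shift the client's channel as in (17), with $s=1$. Then $R=o(\tau)$, and $b_t=0$ has shifted probability at most $1/(2e)<1/4$. Also $\tilde{\mathbf E}h_t\le1+2A^2\le5+4h_{th}$.

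Since $\mathbf E(h_t-h_{th})_+=p$, we have $\bar\sigma^2\ge Kpv_0\ge v_0$. Put $M=\max\{\bar\sigma^2,W^2\}$. The client's own term in $V_t$ is at most $v_0h_t$, so

$$\tilde{\mathbf E}V_t\le\bar\sigma^2+5v_0+4W^2/d\le10M.$$

By Markov's inequality, the event $\{b_t=1,\ V_t\le40M\}$ has shifted probability at least $1/2$.

Given the channels and coins, the mean of $Y_t$ is $\Pr(|\mathcal N(0,1)|\le b_tW/\sqrt{V_t})\ge0$. On the event above it is at least $\frac34W/\sqrt{40M}$, because $W/\sqrt{40M}<0.16$. Hence

$$\tilde{\mathbf E}Y_t\ge x:=\frac{3W}{8\sqrt{40M}}.$$

Apply (15) to the two laws of $Y$, with $H=(x/\alpha)\sum_tY_t$. Using $\cosh x\le e^{x^2/2}$ and the entropy inequality,

$$\epsilon_\tau\ge\frac{x^2\tau}2-\frac{\alpha R}{\alpha-1}.$$

Finally, $x^2/2=9W^2/(5120M)\ge W^2/(600M)$.

## Appendix G: Proof of Theorem 5

*Part 1.* For $B\ge1$, we have $\int\log_+(S/B)\,df\le1/B$. By the construction of outer functions [21, Theorem 17.16], there is an analytic function $G_B$ on the unit disc, bounded by one, with

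$$|G_B(e^{-2\pi jf})|^2=\min\{1,B/S(f)\}\ \text{ a.e.},\qquad G_B(0)=\exp\int\log|G_B|\,df\ge e^{-1/(2B)}.$$

Then $\int|G_B-1|^2df\le2-2G_B(0)\to0$ as $B\to\infty$. Since $|G_B|\le1$ and $S$ is integrable, also $\int|G_B-1|^2S\,df\to0$.

Define $u_t^B=\int G_B(e^{-2\pi jf})e^{2\pi jft}dZ(f)$. The Fejér means of the Taylor series of $G_B$ are uniformly bounded and converge almost everywhere on the circle. Because $\mu_s=0$, $u_t^B$ is a mean-square limit of finite combinations of $c_t,c_{t-1},\dots$. The filter is therefore causal.

We have $u_t^B\to c_t$ in mean square. For large $B$, its variance is at least $1/2$, so the normalized output $u_t$ has spectral peak at most $2B$. Since $h_t$ has a continuous law, (11) is also $\eta$-efficient for large $B$. As $b_t\le\mathbb 1\{|u_t|^2\ge h_{th}\}$, Theorem 1 applies to the Rayleigh process $u$ with $\bar\lambda=2B$.

For Clarke–Jakes fading, use instead the filter with $2n+1$ taps and frequency response

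$$G(f)=\big(1-E_n(f-\nu)\big)\big(1-E_n(f+\nu)\big),\qquad E_n(x)=\frac1n\sum_{k=1}^ne^{-2\pi jkx}.$$

Since $|1-E_n(x)|\le\min\{2,2\pi n\|x\|\}$, (14) gives $|G|^2S=O(\sqrt n)$ uniformly in $f$. Moreover, $|G|\le4$ and $G\to1$ almost everywhere as $n\to\infty$. The preceding argument applies with a sufficiently large fixed $n$.

*Part 2.* Write $c=c^{\rm a}+c^{\rm s}$, where the two processes are independent and have spectra $S\,df$ and $\mu_s$. Define

$$\chi(z)=\Pr\big(|c_t^{\rm a}+z|^2\ge h_{th}\big),\qquad p_2=\mathbf E\chi(c_t^{\rm s})^2.$$

We have $\mathbf E\chi(c_t^{\rm s})=p<1$, and $\chi(z)\to1$ as $|z|\to\infty$. Since $c_t^{\rm s}$ is a nondegenerate Gaussian variable, $\chi(c_t^{\rm s})$ is not constant, and $p_2>p^2$. If $c^{\rm a}=0$, then $\chi$ is an indicator and $p_2=p$.

Let $U_t=c_t^{\rm s}+\omega w_t$ for $1\le t\le\tau$, where $\omega>0$ and the $w_t$ are fresh independent $\mathcal{CN}(0,1)$ variables. Let $Y=\sqrt\beta\,b+\xi$. The relative entropy of any law with respect to $\mathsf Q$ is at least half the squared norm of its mean. Together with data processing, this gives

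$$D_1(\mathsf P\|\mathsf Q)=\mathbf ED_1(\mathsf P_{Y|U}\|\mathsf Q)-I(U;Y)\ge\frac\beta2\sum_t\mathbf E\big(\mathbf E[b_t\mid U]\big)^2-I(U;c^{\rm s}).\tag{19}$$

Here $I(U;c^{\rm s})$ is the logarithm of the $\tau\times\tau$ Toeplitz determinant of the measure $df+\mu_s/\omega^2$. Szegő's theorem [22, Ch. 2] states that this logarithm, divided by $\tau$, tends to the integral of the logarithm of the absolutely continuous density, regardless of the singular part. That density is one, so $I(U;c^{\rm s})=o(\tau)$.

By $\eta$-efficiency and $0\le\chi\le1$,

$$\mathbf E\big(\mathbf E[b_t\mid U]\big)^2\ge2\mathbf E[b_t\chi(U_t)]-\mathbf E\chi(U_t)^2\ge2\mathbf E[\chi(c_t^{\rm s})\chi(U_t)]-\mathbf E\chi(U_t)^2-2\eta p.$$

The right side does not depend on $t$ or $\tau$. It tends to $p_2-2\eta p$ as $\omega\to0$, because $\chi$ is bounded and continuous almost everywhere. Divide (19) by $\tau$, let $\tau\to\infty$, and then let $\omega\to0$. The bound $\epsilon_\tau\ge\alpha D_1(\mathsf P\|\mathsf Q)$ from Lemma 2 completes the proof.
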